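# A computational threshold for consistent variable selection in high-dimensional multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in a normal multivariate linear regression with $n$ observations, $p$ responses, $k$ explanatory variables and an arbitrary unknown covariance matrix. For strong signals, fast kick-one-out methods are known to be consistent for every full-rank design when $(p+k)/n$ converges to a constant below one. We show that, in the worst case over designs, no polynomial-time method can remove this restriction, provided that the learning with errors problem is subexponentially hard. If $p,k\le n$ and $p+k\ge n+n^{\varepsilon}$, there is a prior distribution under which every polynomial-time method does no better than a random guess. This holds even if the fraction of true variables is at most $\exp\{-(\log n)^{\eta}\}$ for a fixed $\eta<1$, and the non-centrality parameter of every true variable exceeds any given power of $n$. The designs used in the proof are ill-conditioned. The obstruction is computational. If at most $s$ variables are true, $\limsup (p+s)/n<1$, and the non-centrality parameters exceed a large multiple of $n$, then an exhaustive search is consistent for every full-rank design. If $p+s\ge n+2$, no method is consistent.

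## 1 Introduction

Multivariate linear regression describes several correlated responses by a common set of explanatory variables. Let $\boldsymbol Y$ be an $n\times p$ matrix of responses, and let $\boldsymbol X$ be a known $n\times k$ matrix of rank $k$. We consider the model

$$\boldsymbol Y\sim N_{n\times p}(\boldsymbol X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\boldsymbol I_n),\tag{1}$$

where $\boldsymbol\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)'$ and the positive definite matrix $\boldsymbol\Sigma$ are unknown. Put $\omega=\{1,\dots,k\}$. The task is to find the true subset $j_*=\{\ell\in\omega\mid\boldsymbol\theta_\ell\ne\boldsymbol 0\}$, whose size is denoted by $k_*$.

A search over all subsets takes exponential time. Zhao *et al.* (1986) and Nishii *et al.* (1988) avoided it by deleting one variable at a time from the full model. This is called the ZKB, or kick-one-out, method. Oda and Yanagihara (2020) combined it with a generalized $C_p$ criterion. They proved consistency for every full-rank $\boldsymbol X$ and every $\boldsymbol\Sigma$, provided that each true variable has a non-centrality parameter of order at least $n$ and

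$$n\to\infty,\qquad \frac{p+k}{n}\to c\in[0,1).\tag{2}$$

Bai *et al.* (2018, 2023) treated non-normal errors, again with $c<1$. Outside (2), the available consistency results restrict the covariance matrix or the design, or measure the signal differently (e.g., Obozinski *et al.*, 2011; Oda, 2020).

Condition (2) looks like a technicality. It is needed because the residual covariance matrix of the full model is singular when $p+k>n$. Yet the least squares estimator exists whenever $k\le n$, and if $k_*$ is small, most of the $k$ degrees of freedom removed by the full model contain only noise. It is therefore natural to expect that some other fast method is consistent whenever $p+k_*$ is well below $n$.

The aim of this paper is to show that this expectation is false under a standard complexity assumption, the subexponential hardness of learning with errors (LWE). Suppose that $k_*\le s$, where $s/n$ tends to a positive constant that may be arbitrarily small. Suppose also that $p/n$ has a limit in $(0,1)$, that $k/n$ converges, and that the lower bound on the non-centrality parameters grows faster than $n$ and at most polynomially. Uniformly over full-rank designs and covariance matrices, there are three phases:

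- If $\lim(p+k)/n<1$, fast and consistent selection is possible. This is the known result.
- If $\lim(p+s)/n<1<\lim(p+k)/n$, consistent selection is possible, but under the LWE assumption it is not possible in polynomial time.
- If $\lim(p+s)/n>1$, consistent selection is impossible.

The main result is the computational lower bound in the second phase. It applies as soon as $p+k\ge n+n^\varepsilon$, and it excludes even partial recovery of $j_*$. It is a worst-case statement about $\boldsymbol X$, and its proof uses ill-conditioned designs.

Computational lower bounds for sparse regression have been derived from worst-case assumptions (Zhang *et al.*, 2014), from lattice problems (Gupte *et al.*, 2024), and from a conjecture on sparse principal components (Buhai *et al.*, 2024; Kelner *et al.*, 2024). These results concern a single response. With a single response, a full-rank design, $k<n$ and signals as strong as ours, selection is easy. It is also easy for every $p\le n$ if $\boldsymbol\Sigma$ is known. The difficulty found here is caused by the unknown covariance matrix.

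Our proof builds on two lines of work. The first represents a hard Boolean function by a low-degree polynomial outside a small exceptional set. This device was used by Daniely (2016) and Alman and Williams (2017), and with LWE by Diakonikolas *et al.* (2022) and Tiegel (2023). It does not suffice here, because it produces some very small coefficients, whereas we require every true variable to be strong. Enlarging those coefficients forces us to hide messages that depend on the secret key. For this we adapt the second line of work, on key-dependent encryption (Applebaum *et al.*, 2009; Brakerski *et al.*, 2011) and on LWE with imperfect secrets (Goldwasser *et al.*, 2010). We construct a scheme that has both properties, and embed it in (1) through $\boldsymbol\Sigma$.

Section 2 introduces the notation and the assumption. Section 3 states the results and discusses their scope. All proofs are in the Appendix.

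## 2 Preliminaries

First, we describe the parameter space. Let $r_\ell$ be the $(\ell,\ell)$-th element of $(\boldsymbol X'\boldsymbol X)^{-1}$, and let $\boldsymbol a_\ell$ be the $\ell$-th column of $\boldsymbol X(\boldsymbol X'\boldsymbol X)^{-1}$ divided by $\sqrt{r_\ell}$. Then $\|\boldsymbol a_\ell\|=1$ and $\boldsymbol Y'\boldsymbol a_\ell\sim N_p(\boldsymbol\theta_\ell/\sqrt{r_\ell},\boldsymbol\Sigma)$. The non-centrality parameter of the $\ell$-th variable is

$$\delta_\ell=\boldsymbol\theta_\ell'\boldsymbol\Sigma^{-1}\boldsymbol\theta_\ell/r_\ell .$$

For an integer $1\le s\le k$ and $\delta>0$, define

$$\mathcal M(s,\delta)=\Big\{(\boldsymbol X,\boldsymbol\Theta,\boldsymbol\Sigma)\ \Big|\ \mathrm{rank}(\boldsymbol X)=k,\ 1\le k_*\le s,\ \min_{\ell\in j_*}\delta_\ell\ge\delta\Big\}.$$

Assumption A2 of Oda and Yanagihara (2020) corresponds to $\delta=an$ with a constant $a>0$. The quantities $p,k,s,\delta$ may depend on $n$. A selection method $\hat j=\hat j(\boldsymbol X,\boldsymbol Y)$, possibly randomized, is *consistent on* $\mathcal M(s,\delta)$ if $\sup_{\mathcal M(s,\delta)}P(\hat j\ne j_*)\to0$.

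Let $\boldsymbol P_\omega$ be the projection onto the column space of $\boldsymbol X$. When $p+k\le n$, the ZKB method with a generalized $C_p$ criterion selects the variables for which

$$T_\ell=\boldsymbol a_\ell'\boldsymbol Y\{\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_\omega)\boldsymbol Y\}^{-1}\boldsymbol Y'\boldsymbol a_\ell\tag{3}$$

exceeds a threshold. This takes $O(n^3)$ arithmetic operations.

Next, we fix the computational model. A method is *fast* if it is computed by randomized Boolean circuits of size polynomial in $n$, which read polynomially many binary digits of the elements of $\boldsymbol X$ and $\boldsymbol Y$. This includes all randomized polynomial-time algorithms. The circuits may depend on $p,k,s,\delta$ and on any prior distribution considered below.

Finally, we state the complexity assumption. Write $\mathbb Z_q$ for the integers modulo $q$, and put $\mathbb T=\mathbb R/\mathbb Z$. For an integer $\lambda$, let $q$ be the smallest prime not less than $\lambda^4$, and let $\sigma=\lambda^{-3}$.

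**Assumption L.** Let $\boldsymbol H\in\mathbb Z_q^{\lambda\times m}$, $\boldsymbol v\in\mathbb Z_q^\lambda$ and $\boldsymbol z\in\mathbb T^m$ be uniform, and let $\boldsymbol\xi\sim N_m(\boldsymbol 0,\sigma^2\boldsymbol I_m)$, all independently. For every $\beta\in(0,1)$, all large $\lambda$ and all $m\le2^{\lambda^\beta}$, the acceptance probabilities of any randomized circuit of size at most $2^{\lambda^\beta}$ on

$$(\boldsymbol H,\ \boldsymbol H'\boldsymbol v/q+\boldsymbol\xi\bmod 1)\qquad\text{and}\qquad(\boldsymbol H,\boldsymbol z)$$

differ by at most $2^{-\lambda^\beta}$.

This is the subexponential LWE assumption with a polynomial modulus. Regev (2009) gave a quantum reduction to LWE from worst-case lattice problems with polynomial approximation factors, for which the best known algorithms take time exponential in $\lambda$. Diakonikolas *et al.* (2022) use an assumption of the same form.

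## 3 Main Results

### 3.1 Limit of Fast Selection Methods

The following theorem is our main result (the proof is given in Appendix A).

**Theorem 3.1.** *Suppose that Assumption L holds. Fix $\varepsilon>0$, $\eta\in(0,1)$ and $c_0>0$, and suppose that*

$$p\le n,\qquad k\le n,\qquad p+k\ge n+n^\varepsilon,\qquad s\ge k\exp\{-(\log n)^\eta\},\qquad\delta\le n^{c_0}.$$

*Then, for all large $n$, there is a prior distribution $\pi$ on $\mathcal M(s,\delta)$ such that every fast method satisfies*

$$P_\pi(\hat j=j_*)\to0,\qquad E_\pi\left[\frac{\#(\hat j\cap j_*)}{k_*}-\frac{\#(\hat j)}{k}\right]\to0.\tag{4}$$

*On the support of $\pi$, the norms of $\boldsymbol X$, $(\boldsymbol X'\boldsymbol X)^{-1}$, $\boldsymbol\Theta$, $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ are bounded by a fixed power of $n$.*

The second limit in (4) says that a fast method finds the same fraction of the true variables as a random subset of the same size would. One prior defeats all fast methods. In particular, each fast method fails with probability tending to one along some deterministic sequence in $\mathcal M(s,\delta)$.

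The role of $p+k>n$ can be seen as follows. Under $\pi$, only the first response depends on $\boldsymbol X$. Its error contains a term $\boldsymbol E\boldsymbol t$, where $\boldsymbol E$ consists of the other $p-1$ responses and $\boldsymbol t$ is an unknown part of $\boldsymbol\Sigma$. The design has $k_2=n^{o(1)}$ special columns, whose coefficients encode a secret key. If $p-1>n-k+k_2$, a change of $\boldsymbol t$ can imitate these coefficients without affecting the $n-k$ residual coordinates. The change leaves a key-dependent trace in the remaining $k-k_2$ coordinates. We cover the trace with random numbers that are stored in $\boldsymbol X$ in encrypted form. Decryption is linear except on a few rows, and those rows become true variables.

On the other side of the boundary, the ZKB method works up to $p+k=n$ if the signal is a sufficiently large power of $n$ (the proof is given in Appendix B).

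**Proposition 3.1.** *If $p+k\le n$, then $\hat j=\{\ell\in\omega\mid T_\ell>2n^5\}$ is consistent on $\mathcal M(k,n^7)$.*

For parameters with polynomially bounded norms, (3) can be evaluated accurately from polynomially many digits. Thus both results hold in the same computational model. For $\delta=n^7$ and the sparsity levels in Theorem 3.1, they locate the limit of fast and consistent selection at $p+k=n$, up to an error of $n^\varepsilon$.

### 3.2 Consistency of an Exhaustive Search

To show that the failure in Theorem 3.1 is computational, we give a slow method that succeeds. Suppose that $N_s=n-p-s\ge1$. Let $\boldsymbol X_j$ consist of the columns of $\boldsymbol X$ indexed by $j\subset\omega$. Let $\boldsymbol Q_{\ell,j}$ be the projection onto the orthogonal complement of the column space of $(\boldsymbol X_j,\boldsymbol a_\ell)$. For $\#(j)\le s$, put

$$T_{\ell,j}=\boldsymbol a_\ell'\boldsymbol Y(\boldsymbol Y'\boldsymbol Q_{\ell,j}\boldsymbol Y)^{-1}\boldsymbol Y'\boldsymbol a_\ell .$$

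This keeps the full-model estimate $\boldsymbol Y'\boldsymbol a_\ell$ in (3), but estimates $\boldsymbol\Sigma$ from a small model. Below, the numerator and denominator of a ratio of chi-square variables are independent.

**Definition 3.1.** *Let $B_s=\sum_{i=0}^s\binom ki$, and let $\alpha_s$ be the upper $(nkB_s)^{-1}$-quantile of $\chi^2(p)/\chi^2(N_s)$. The searched ZKB method is*

$$\hat j_s=\Big\{\ell\in\omega\ \Big|\ \max_{\#(j)\le s}T_{\ell,j}>\alpha_s\Big\}.$$

A misspecified $j$ cannot inflate the statistic of a redundant variable, as the next lemma shows (the proof is given in Appendix C).

**Lemma 3.1.** *Suppose that $N_s\ge1$ and $1\le k_*\le s$. If $\ell\notin j_*$ and $\#(j)\le s$, then $T_{\ell,j}$ is stochastically at most $\chi^2(p)/\chi^2(N_s)$. If $\ell\in j_*$, then $T_{\ell,j_*}$ is stochastically at least $\chi^2(p;\delta_\ell)/\chi^2(n-p)$.*

This yields consistency with no condition on $p+k$ (the proof is given in Appendix D).

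**Theorem 3.2.** *Suppose that $\limsup(p+s)/n<1$.*

1. *There is a constant $C$, depending only on this upper limit, such that $\hat j_s$ is consistent on $\mathcal M(s,Cn)$.*
2. *If also $s/n\to0$, then $\hat j_s$ is consistent on $\mathcal M(s,an)$ for every $a>0$.*

The condition on $p+s$ cannot be relaxed substantially, whatever the design and the signal strength (the proof is given in Appendix E).

**Theorem 3.3.** *Suppose that $2\le s\le k$ and $p+s\ge n+2$. For every $\boldsymbol X$ of rank $k$, every $\delta>0$ and every method $\hat j$,*

$$\sup_{(\boldsymbol\Theta,\boldsymbol\Sigma):\,(\boldsymbol X,\boldsymbol\Theta,\boldsymbol\Sigma)\in\mathcal M(s,\delta)}P(\hat j\ne j_*)\ge\frac12 .$$

### 3.3 The Three Phases

Theorem 3.1 of Oda and Yanagihara (2020) states that their ZKB method is consistent under (2) along every sequence of parameters with $\min_{\ell\in j_*}\delta_\ell/n$ bounded away from zero. Combining it with our three theorems gives the following.

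**Corollary 3.1.** *Let $(p,k,s)/n\to(c_p,c_k,c_s)$, where $0<c_p<1$ and $0<c_s\le c_k\le1$. Suppose that $\delta/n\to\infty$ and $\delta=n^{O(1)}$. Then the following hold on $\mathcal M(s,\delta)$.*

1. *If $c_p+c_k<1$, the ZKB method is consistent.*
2. *If $c_p+c_s<1<c_p+c_k$, then $\hat j_s$ is consistent, but under Assumption L no fast method is consistent.*
3. *If $c_p+c_s>1$, no method is consistent.*

The separation also holds under the original signal condition $\delta=an$. For example, take $p=k=\lfloor0.51n\rfloor$ and $s=\lfloor n/\log n\rfloor$. The search is consistent by the second part of Theorem 3.2, while Theorem 3.1 excludes all fast methods under Assumption L.

We close with three limitations.

- Theorem 3.1 says nothing about orthogonal or well-conditioned designs. For an orthogonal design and a coefficient matrix of rank one, the problem is related to finding a sparse vector in a random subspace (see Mao and Wein, 2021).
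- Some growth of $s$ is necessary, since the search takes polynomial time when $s$ is bounded. We do not prove hardness for $s\le k^{1-a}$ with a fixed $a>0$.
- The window $n<p+k<n+n^\varepsilon$ is not covered.

# Appendix

## A Proof of Theorem 3.1

Since $\mathcal M(s,\delta)$ shrinks as $\delta$ increases, we may assume that $c_0$ is an integer and $\delta=n^{c_0}$. Throughout, $n$ is sufficiently large. Note that $k\ge n^\varepsilon$.

**Parameters.** Put $\gamma=(1-\eta)/11$ and

$$\lambda=\lceil(\log n)^{1+\gamma}\rceil,\quad L=\lceil(\log n)^{1-\gamma}\rceil,\quad w=\lceil(\log n)^{3\gamma}\rceil,\quad W=\lceil(\log n)^{1-4\gamma}\rceil .$$

Let $q$ and $\sigma$ be as in Assumption L, and put

$$\Lambda=\lambda\lceil\log_2q\rceil,\qquad d=w\Lambda,\qquad h=\lceil\log_2d\rceil+3,\qquad D=2wWh .$$

Both $\log q$ and $h$ are $O(\log\log n)$, and hence $D=O((\log n)^{1-\gamma}\log\log n)$. It follows that

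$$W\le\Lambda,\quad d+3\le\lambda^2,\quad 2^L(4d)^D=n^{o(1)},\quad \frac{W^2}{2\Lambda}\ge(\log n)^{1-10\gamma},\quad \frac{q^\lambda}{2^{(w-1)L}}\to0.\tag{A.1}$$

**An encryption scheme.** Let $\mathcal A=\{1,\dots,2^L\}$. A key is a vector $\kappa=(\kappa_1,\dots,\kappa_w)\in\mathcal A^w$. Let $\boldsymbol C$ be a uniform matrix in $\mathbb Z_q^{\lambda\times2^L}$ with columns $\boldsymbol C_x$, $x\in\mathcal A$. Let $\boldsymbol K_x\in\{0,1\}^\Lambda$ list the binary digits of the elements of $\boldsymbol C_x$. Put

$$\boldsymbol K(\kappa)=(\boldsymbol K_{\kappa_1}',\dots,\boldsymbol K_{\kappa_w}')'\in\{0,1\}^d,\qquad \boldsymbol U_b=(\boldsymbol e_{\kappa_b}',\boldsymbol K(\kappa)')'\quad(1\le b\le w),$$

where $\boldsymbol e_x$ is the $x$-th unit vector of $\mathbb R^{2^L}$. There is a fixed $\lambda\times d$ integer matrix $\boldsymbol G_b$ such that $\boldsymbol G_b\boldsymbol K(\kappa)=\boldsymbol C_{\kappa_b}$.

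A *ciphertext of type $b$* for a bit $\mu$ is a pair $(\boldsymbol m,\mathsf c)$. Here $\boldsymbol m=(\boldsymbol m_1',\boldsymbol m_2')'$ is uniform on $\mathbb T^{2^L}\times\mathbb T^d$, and

$$\mathsf c=\boldsymbol m'\boldsymbol U_b+\xi+\mu/2\bmod1,\qquad \xi\sim N\big(0,\sigma^2(d+3)(1+\|\boldsymbol U_b\|^2)\big),\tag{A.2}$$

with $\xi$ independent of $\boldsymbol m$. By (A.1), the standard deviation of $\xi$ is at most $1/\lambda$. Different ciphertexts use independent randomness.

Let $\boldsymbol\phi(\kappa)\in\{0,1\}^{d_2}$ list the products

$$1\{\kappa_b=x\}\prod_{i\in I}\boldsymbol K(\kappa)_i\qquad(1\le b\le w,\ x\in\mathcal A,\ I\subset\{1,\dots,d\},\ \#(I)\le D).$$

Then $d_2\le w2^L(d+1)^D=n^{o(1)}$.

We need two lemmas about this scheme. The first says that decryption is usually linear in $\boldsymbol\phi(\kappa)$ (the proof is given in Appendix F).

**Lemma A.1.** *From $\boldsymbol C$, a type $b$ and a pair $(\boldsymbol m,\mathsf c)$, one can compute in polynomial time, without the key, a set $F\subset\{1,\dots,w\}\times\mathcal A$ and a rational vector $\boldsymbol\psi$ with $\|\boldsymbol\psi\|_1\le2^L(4d)^D$. Call the pair exceptional if $(b',\kappa_{b'})\in F$ for some $b'$. For the ciphertext (A.2), the following hold.*

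1. *If it is not exceptional and $|\xi|\le1/16$, then $\boldsymbol\psi'\boldsymbol\phi(\kappa)=\mu$.*
2. *Given $\boldsymbol C$, $\kappa$ and $\mu$, it is exceptional with probability at most $2wh\exp\{-W^2/(2\Lambda)\}$.*

The second lemma says that an arbitrary function of $\kappa_b$ can be encrypted safely. Let $\boldsymbol H$ be uniform in $\mathbb Z_q^{\lambda\times d}$ and independent of $\boldsymbol C$. Identify a function $f:\mathcal A\to\{0,1\}$ with a vector $\boldsymbol f$. A *simulated ciphertext* for $(b,f)$ is

$$\begin{pmatrix}\boldsymbol m_1\\ \boldsymbol m_2\\ \mathsf c\end{pmatrix}=\frac1q\begin{pmatrix}\boldsymbol C'\boldsymbol u\\ \boldsymbol H'\boldsymbol v-\boldsymbol G_b'\boldsymbol u\\ \boldsymbol v'\boldsymbol H\boldsymbol K(\kappa)\end{pmatrix}-\frac12\begin{pmatrix}\boldsymbol f\\ \boldsymbol 0\\0\end{pmatrix}+\boldsymbol\zeta\bmod1,\tag{A.3}$$

where $\boldsymbol u,\boldsymbol v$ are uniform in $\mathbb Z_q^\lambda$ and $\boldsymbol\zeta\sim N(\boldsymbol 0,\sigma^2(d+3)\boldsymbol I)$, all drawn afresh. It depends on the key only through $\boldsymbol H\boldsymbol K(\kappa)\bmod q$. The proof of the next lemma is given in Appendix G.

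**Lemma A.2.** *Suppose that Assumption L holds, and fix $c>0$. Take any key $\kappa$, any list of at most $n^2$ pairs $(b_i,f_i)$, and any circuit of size at most $n^c$. Give the circuit $\boldsymbol C$ together with either the ciphertexts of type $b_i$ for the bits $f_i(\kappa_{b_i})$, or the simulated ciphertexts for $(b_i,f_i)$. The two acceptance probabilities differ by $o(1)$, uniformly over all these choices.*

**Step 1: Construction of the prior.** Put

$$d_1=w2^L,\qquad k_2=d_1+d_2=n^{o(1)},\qquad k_1=k-k_2 .$$

Let $\nu=\lceil(\log n)^\eta/\log2\rceil+2$, so that $\nu\le L$, and let $k_0=\lfloor k_1/2^\nu\rfloor$. Then

$$k_0\le s/4,\qquad k_0/k\to0,\qquad 2^\nu k_0/k\to1,\qquad k_2\le k_0/\log n.\tag{A.4}$$

Fix $2^\nu$ disjoint subsets of $\{1,\dots,k_1\}$ of size $k_0$, indexed by the residues modulo $2^\nu$. For $x\in\mathcal A$, let $j_x$ be the subset with index $x\bmod2^\nu$.

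Define, in this order,

$$\sigma_0=n^2,\quad A=n^{c_0+3},\quad\tau=n^2A,\quad B=\lceil\log_2(n\tau)\rceil+1,\quad M=w2^{B+L}(4d)^D .$$

All of these are $n^{O(1)}$, and $B=O(\log n)$. For a real number $g$, let $[g]=\lfloor g\rfloor$ if $|g|<2^{B-1}$, and let $[g]=0$ otherwise. We use the two's complement expansion

$$[g]=\sum_{i=0}^{B-1}\rho_i\mu_i(g),\qquad\mu_i(g)\in\{0,1\},$$

where $\rho_i=2^i$ for $i<B-1$ and $\rho_{B-1}=-2^{B-1}$.

Draw independently a uniform key $\kappa$, the matrix $\boldsymbol C$, and

$$\boldsymbol g_1,\dots,\boldsymbol g_w\sim N_{k_1}(\boldsymbol 0,\tau^2\boldsymbol I),\qquad\boldsymbol t\sim N_{p-1}(\boldsymbol 0,\tau^2\boldsymbol I).$$

For every $\ell\le k_1$, $b\le w$ and $0\le i<B$, draw a ciphertext of type $b$ for the bit $\mu_i(g_{b,\ell})$. There are at most $n^2$ ciphertexts. Let $F_{\ell,b,i}$ and $\boldsymbol\psi_{\ell,b,i}$ be given by Lemma A.1, and put

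$$R_\ell=\sum_b[g_{b,\ell}],\qquad\boldsymbol\psi_\ell=\sum_{b,i}\rho_i\boldsymbol\psi_{\ell,b,i},\qquad F_\ell=\{(1,x)\mid\ell\in j_x\}\cup\bigcup_{b,i}F_{\ell,b,i}.$$

Then $|R_\ell|\le M$ and $\|\boldsymbol\psi_\ell\|_1\le M$.

Let $\boldsymbol\chi_\ell\in\{0,1\}^{d_1}$ be the indicator vector of $F_\ell$, and let $\boldsymbol e(\kappa)\in\{0,1\}^{d_1}$ be that of $\{(b,\kappa_b)\mid b\le w\}$. Let $\boldsymbol\Gamma$ be the $k_1\times k_2$ matrix with rows $(M\boldsymbol\chi_\ell',\boldsymbol\psi_\ell')$. With $\boldsymbol R=(R_1,\dots,R_{k_1})'$ and $\boldsymbol\vartheta=(A\boldsymbol e(\kappa)',\boldsymbol\phi(\kappa)')'$, define

$$\boldsymbol X=\begin{pmatrix}\boldsymbol I_{k_1}&\boldsymbol\Gamma\\ \boldsymbol O&\boldsymbol I_{k_2}\\ \boldsymbol O&\boldsymbol O\end{pmatrix},\qquad
\boldsymbol\theta=\begin{pmatrix}\boldsymbol R-\boldsymbol\Gamma\boldsymbol\vartheta\\ \boldsymbol\vartheta+A\boldsymbol 1_{k_2}\end{pmatrix},\qquad
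\boldsymbol\Sigma=\begin{pmatrix}\sigma_0^2+\|\boldsymbol t\|^2&\boldsymbol t'\\ \boldsymbol t&\boldsymbol I_{p-1}\end{pmatrix},$$

and $\boldsymbol\Theta=(\boldsymbol\theta,\boldsymbol O)$. The matrix $\boldsymbol X$ has rank $k$. It is computable in polynomial time from $\boldsymbol C$ and the ciphertexts.

Let $\boldsymbol g_0\in\mathbb R^n$ and the $n\times(p-1)$ matrix $\boldsymbol E$ have independent standard normal elements, independent of all the preceding variables. Then data from (1) can be written as $\boldsymbol Y=(\boldsymbol x_0+\boldsymbol y,\boldsymbol E)$, where

$$\boldsymbol x_0=A\boldsymbol X\begin{pmatrix}\boldsymbol 0\\ \boldsymbol 1_{k_2}\end{pmatrix},\qquad
\boldsymbol y=\begin{pmatrix}\boldsymbol R\\ \boldsymbol\vartheta\\ \boldsymbol 0\end{pmatrix}+\boldsymbol E\boldsymbol t+\sigma_0\boldsymbol g_0.\tag{A.5}$$

We call this joint distribution Experiment 0.

**Step 2: The parameter belongs to $\mathcal M(s,\delta)$.** Call $\ell\le k_1$ exceptional if one of its $wB$ ciphertexts is exceptional. Let $\mathcal G$ be the event that

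- all errors in (A.2) satisfy $|\xi|\le1/16$,
- at most $k_0/\log n$ indices are exceptional, and
- $\|\boldsymbol t\|\le n\tau$.

The first condition fails with probability at most $2n^2e^{-\lambda^2/512}\to0$. By Lemma A.1 and (A.1), the expected number of exceptional indices is at most

$$2k_1w^2Bh\exp\{-(\log n)^{1-10\gamma}\}.$$

This is $o(k_0/\log n)$, because $\nu=O((\log n)^{1-11\gamma})$. The third condition follows from Markov's inequality. Thus $P(\mathcal G)\to1$. The event $\mathcal G$ does not involve $(\boldsymbol g_0,\boldsymbol E)$. We let $\pi$ be the conditional distribution of $(\boldsymbol X,\boldsymbol\Theta,\boldsymbol\Sigma)$ given $\mathcal G$.

Suppose that $\mathcal G$ occurs. We have $(\boldsymbol\Sigma^{-1})_{11}=\sigma_0^{-2}$, and so $\delta_\ell=\theta_\ell^2/(\sigma_0^2r_\ell)$. Inverting the upper $k\times k$ block of $\boldsymbol X$ gives

$$r_\ell=1+M^2\|\boldsymbol\chi_\ell\|^2+\|\boldsymbol\psi_\ell\|^2\le nM^2\quad(\ell\le k_1),\qquad r_\ell=1\quad(\ell>k_1).$$

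For $\ell>k_1$ we have $\theta_\ell\ge A$, and hence $\delta_\ell\ge\delta$. For $\ell\le k_1$,

$$\theta_\ell=R_\ell-\boldsymbol\psi_\ell'\boldsymbol\phi(\kappa)-AM\boldsymbol\chi_\ell'\boldsymbol e(\kappa).$$

If $\ell\notin j_{\kappa_1}$ and $\ell$ is not exceptional, then $\boldsymbol\chi_\ell'\boldsymbol e(\kappa)=0$, and Lemma A.1 gives $\boldsymbol\psi_\ell'\boldsymbol\phi(\kappa)=R_\ell$. Hence $\theta_\ell=0$. Otherwise $\boldsymbol\chi_\ell'\boldsymbol e(\kappa)\ge1$, so that $|\theta_\ell|\ge(A-2)M$ and $\delta_\ell\ge(A-2)^2/n^5\ge\delta$. Together with (A.4), this shows that

$$j_{\kappa_1}\subset j_*,\qquad k_0\le k_*\le k_0(1+2/\log n)\le s.\tag{A.6}$$

Therefore $\pi$ is supported on $\mathcal M(s,\delta)$. The polynomial bounds on the norms follow directly from the definitions.

**Step 3: Moving the key into the encrypted bits.** Let $\boldsymbol E_1$ consist of the first $k_1$ rows of $\boldsymbol E$, and let $\boldsymbol E_2$ consist of the remaining rows. The hypothesis on $p+k$ gives

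$$n-k_1=n-k+k_2\le p-n^\varepsilon+k_2\le p-3.\tag{A.7}$$

Hence $\boldsymbol E_2$ has full row rank almost surely. The first $d_1$ coordinates of $\mathbb R^{n-k_1}$ are indexed by the pairs $(b,x)$. Denote the corresponding unit vectors by $\boldsymbol e_{b,x}$, and put

$$\boldsymbol t_{b,x}=A\boldsymbol E_2'(\boldsymbol E_2\boldsymbol E_2')^{-1}\boldsymbol e_{b,x}.$$

Experiment 1 is defined as follows. Draw $\kappa$, $\boldsymbol C$ and $\boldsymbol E$ as before. Independently of them, draw $(\tilde{\boldsymbol g}_0,\dots,\tilde{\boldsymbol g}_w,\tilde{\boldsymbol t})$ with the distribution of $(\boldsymbol g_0,\dots,\boldsymbol g_w,\boldsymbol t)$. Set

$$\boldsymbol g_b=\tilde{\boldsymbol g}_b+\boldsymbol E_1\boldsymbol t_{b,\kappa_b}\quad(1\le b\le w),\qquad
\boldsymbol y=\begin{pmatrix}\sum_{b=1}^w\tilde{\boldsymbol g}_b\\ \boldsymbol 0\end{pmatrix}+\boldsymbol E\tilde{\boldsymbol t}+\sigma_0\tilde{\boldsymbol g}_0.\tag{A.8}$$

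Then form the ciphertexts, $\boldsymbol X$ and $\boldsymbol Y=(\boldsymbol x_0+\boldsymbol y,\boldsymbol E)$ as before. The proof of the following lemma is given in Appendix H.

**Lemma A.3.** *The total variation distance between the distributions of $(\kappa,\boldsymbol X,\boldsymbol Y)$ in Experiments 0 and 1 tends to zero.*

In Experiment 1, the bit with index $(\ell,b,i)$ equals $f_{\ell,b,i}(\kappa_b)$, where

$$f_{\ell,b,i}(x)=\mu_i\big(\tilde g_{b,\ell}+(\boldsymbol E_1\boldsymbol t_{b,x})_\ell\big).$$

The collection $\mathcal Z$, consisting of $\boldsymbol E$, $\boldsymbol y$ and all these functions, is independent of $(\kappa,\boldsymbol C)$.

**Step 4: Removing the key.** Define Experiment 2 by replacing each ciphertext in Experiment 1 with the simulated ciphertext for $(b,f_{\ell,b,i})$. For a fast method $\hat j$, put

$$V=\frac{\#(\hat j\cap j_{\kappa_1})}{k_0}-\frac{\#(\hat j)}k\in[-1,1].$$

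Write $E_i$ for expectation in Experiment $i$.

Condition on $(\kappa,\mathcal Z)$. A circuit of polynomial size, with these values built in, can compute $\boldsymbol X$, $\boldsymbol Y$, $\hat j$ and $V$ from $\boldsymbol C$ and the ciphertexts. It can then accept with probability $(1+V)/2$. Finite precision is discussed at the end of Appendix G. By Lemmas A.2 and A.3,

$$E_0[V]=E_1[V]+o(1)=E_2[V]+o(1).\tag{A.9}$$

In Experiment 2, $\hat j$ is conditionally independent of $\kappa$ given $(\boldsymbol C,\boldsymbol H,\boldsymbol H\boldsymbol K(\kappa)\bmod q)$. The columns of $\boldsymbol C$ are distinct with probability at least $1-2^{2L}q^{-\lambda}\to1$. In that case, given $(\boldsymbol C,\kappa_1)$, the vector $\boldsymbol K(\kappa)$ is uniform on a set of $2^{(w-1)L}$ binary vectors.

Since $q$ is prime, two distinct binary vectors have the same image under $\boldsymbol H$ with probability $q^{-\lambda}$. The leftover hash lemma (Håstad *et al.*, 1999) therefore applies. It states that $(\boldsymbol H,\boldsymbol H\boldsymbol K(\kappa)\bmod q)$ is within total variation distance $\{q^\lambda2^{-(w-1)L}\}^{1/2}$ of the uniform distribution. This bound tends to zero by (A.1).

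Thus, up to an error $o(1)$ in total variation, $\hat j$ is independent of $\kappa_1$. The set $j_{\kappa_1}$ is uniform among $2^\nu$ disjoint sets, and their union has size $k(1-o(1))$ by (A.4). Hence $E_2[V]\to0$.

By (A.6), on $\mathcal G$ the ratios $\#(\hat j\cap j_{\kappa_1})/k_0$ and $\#(\hat j\cap j_*)/k_*$ differ by $O(1/\log n)$. Since $P(\mathcal G)\to1$, equation (A.9) proves the second limit in (4).

Finally, apply this limit to the fast method $\hat j^\circ$ that equals $\hat j$ if $\#(\hat j)\le2k_0$ and is empty otherwise. Since $k_*\le2k_0$, we obtain

$$P_\pi(\hat j=j_*)\le E_\pi\left[\frac{\#(\hat j^\circ\cap j_*)}{k_*}\right]\le\frac{2k_0}k+o(1)\to0 .$$

This proves Theorem 3.1. □

## B Proof of Proposition 3.1

We use the following bounds for $x>0$ (Laurent and Massart, 2000; Birgé, 2001):

$$P\big(\chi^2(m)\ge m+2\sqrt{mx}+2x\big)\le e^{-x},\qquad P\big(\chi^2(m;\delta)\le m+\delta-2\sqrt{(m+2\delta)x}\big)\le e^{-x}.\tag{B.1}$$

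Put $N=n-p-k+1\ge1$. The statistic $T_\ell$ has the distribution of $\chi^2(p;\delta_\ell)/\chi^2(N)$; this is the calculation in Appendix C with $j=\omega$. For $m\le n$, (B.1) gives $P(\chi^2(m)\ge2n)\le e^{-n/10}$. Moreover,

$$P(\chi^2(N)\le n^{-4})\le P(\chi^2(1)\le n^{-4})\le n^{-2},\qquad P(\chi^2(p;\delta_\ell)\le\delta_\ell/4)\le e^{-\delta_\ell/8}.$$

Hence, apart from an event of probability $O(n^{-2})$, we have $T_\ell\le2n^5$ if $\ell\notin j_*$, and $T_\ell\ge n^6/8$ if $\ell\in j_*$. A union bound over $\ell$ completes the proof. □

## C Proof of Lemma 3.1

The statistic is unchanged when $\boldsymbol Y$ is multiplied on the right by a nonsingular matrix. We may therefore assume that $\boldsymbol\Sigma=\boldsymbol I_p$.

Let $m$ be the rank of $\boldsymbol Q_{\ell,j}$, so that $m\ge n-s-1\ge p$. We can write $\boldsymbol Y'\boldsymbol Q_{\ell,j}\boldsymbol Y=\boldsymbol Z'\boldsymbol Z$, where $\boldsymbol Z$ is an $m\times p$ matrix of independent normal variables with unit variance. Since $\boldsymbol Q_{\ell,j}\boldsymbol a_\ell=\boldsymbol 0$, the vector $\boldsymbol u=\boldsymbol Y'\boldsymbol a_\ell$ is independent of $\boldsymbol Z$. Also, $\|\boldsymbol u\|^2\sim\chi^2(p;\delta_\ell)$.

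Condition on $\boldsymbol u$, and rotate $\mathbb R^p$ so that $\boldsymbol u$ lies on the first axis. Then $T_{\ell,j}=\|\boldsymbol u\|^2/v$, where $v$ is the squared distance from the first column of $\boldsymbol Z$ to the span of the other columns. Given those columns, $v$ is a non-central chi-square variable with $m-p+1\ge N_s$ degrees of freedom. It is thus stochastically at least $\chi^2(N_s)$. This proves the first assertion.

If $j=j_*$, then $\boldsymbol Z$ has mean zero and $m\le n-1$. Hence $v\sim\chi^2(m-p+1)$ is stochastically at most $\chi^2(n-p)$. This proves the second assertion. □

## D Proof of Theorem 3.2

By Lemma 3.1 and a union bound over at most $kB_s$ pairs $(\ell,j)$, we have $P(\hat j_s\not\subset j_*)\le1/n$.

Let $\delta=an$ for a constant $a>0$. Apply Lemma 3.1 and (B.1) with $x=2\log n$, and use the stochastic monotonicity of $\chi^2(p;\delta_\ell)$ in $\delta_\ell$. With probability at least $1-2/n$,

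$$\min_{\ell\in j_*}T_{\ell,j_*}\ge\frac{p+an}{n-p}-o(1),\tag{D.1}$$

uniformly on $\mathcal M(s,an)$.

It remains to bound $\alpha_s$. Put $x=\log(2nkB_s)$. For large $n$, we have $x\le2n$ and $N_s\ge cn$, where $c>0$ depends only on $\limsup(p+s)/n$. The Chernoff bound $P(\chi^2(m)\le my)\le(ey)^{m/2}$ and (B.1) give

$$\alpha_s\le\frac{p+2\sqrt{px}+2x}{N_s\exp(-1-2x/N_s)}\le C_0,$$

where $C_0$ depends only on $c$. Taking $a=C_0+1$ in (D.1) proves the first part.

If $s/n\to0$, then $\log B_s\le s\log(en/s)=o(n)$, and so $x=o(n)$. Now (B.1) gives

$$\alpha_s\le\frac{p+2\sqrt{px}+2x}{N_s-2\sqrt{N_sx}}=\frac p{n-p}+o(1).$$

Comparison with (D.1) proves the second part. □

## E Proof of Theorem 3.3

Take $j\subset\omega$ with $\#(j)=s-1$, and take $\ell\notin j$. Let $\boldsymbol g_0$ and $\boldsymbol E$ be standard normal as in Appendix A. For $i=0,1$, consider $\boldsymbol Y=(\boldsymbol y,\boldsymbol E)$ with

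$$\boldsymbol y=\boldsymbol X_j\boldsymbol\beta+i\sqrt{\delta r_\ell}\,\boldsymbol X_{\{\ell\}}+\boldsymbol E\boldsymbol t+\boldsymbol g_0,$$

where $(\boldsymbol\beta',\boldsymbol t')'\sim N(\boldsymbol 0,M^2\boldsymbol I)$ independently of $(\boldsymbol g_0,\boldsymbol E)$. Given $(\boldsymbol\beta,\boldsymbol t)$, this is model (1) with $(\boldsymbol\Sigma^{-1})_{11}=1$. As $M\to\infty$, the parameter belongs to $\mathcal M(s,\delta)$ with probability tending to one. The true subset is $j$ for $i=0$ and $j\cup\{\ell\}$ for $i=1$.

Given $\boldsymbol E$, the vector $\boldsymbol y$ is normal with covariance matrix $\boldsymbol I_n+M^2(\boldsymbol X_j\boldsymbol X_j'+\boldsymbol E\boldsymbol E')$, and its mean does not depend on $M$. Since $(s-1)+(p-1)\ge n$, the matrix $(\boldsymbol X_j,\boldsymbol E)$ has rank $n$ almost surely. By dominated convergence, the total variation distance between the two distributions of $\boldsymbol Y$ tends to zero as $M\to\infty$. The two error probabilities therefore sum to at least $1-o(1)$, which proves the theorem. □

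## F Proof of Lemma A.1

Represent the elements of $\boldsymbol m_2$ in $[-1/2,1/2)$. The binary digits of $\boldsymbol m_2+\boldsymbol 1/2$ give an expansion

$$\boldsymbol m_2=\sum_{i\ge1}2^{-i-1}\boldsymbol z_i,\qquad \boldsymbol z_i\in\{-1,1\}^d .$$

For the ciphertext (A.2), all the signs are independent and uniform. Split $\boldsymbol z_i$ into blocks $\boldsymbol z_{i,1},\dots,\boldsymbol z_{i,w}$ of length $\Lambda$, and define

$$F=\big\{(b',x)\ \big|\ |\boldsymbol z_{i,b'}'\boldsymbol K_x|>W\text{ for some }i\le h\big\}.$$

The second assertion follows from Hoeffding's inequality and a union bound over $(i,b')$.

For $x\in\mathcal A$ and integers $n_1,\dots,n_h\in[-wW,wW]$, let $g_x(n_1,\dots,n_h)=1$ if

$$\mathsf c-(\boldsymbol m_1)_x-\sum_{i=1}^h2^{-i-1}n_i\tag{F.1}$$

is at distance more than $1/4$ from $\mathbb Z$. Let $g_x(n_1,\dots,n_h)=0$ otherwise. Extend $g_x$ by Lagrange interpolation to a polynomial of degree at most $2wW$ in each argument. Then

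$$P_x(\boldsymbol K)=g_x(\boldsymbol z_1'\boldsymbol K,\dots,\boldsymbol z_h'\boldsymbol K)$$

is a polynomial in $\boldsymbol K$ of degree at most $D$.

The interpolation formula has at most $(2wW+1)^h\le2^D$ terms. Each term is a product of $D$ factors of the form $(\boldsymbol z_i'\boldsymbol K-m)/(m'-m)$, with distinct integers $m,m'\in[-wW,wW]$. The absolute coefficients of one factor sum to at most $d+wW\le2d$. Hence those of $P_x$ sum to at most $(4d)^D$. This remains true after reducing $P_x$ by the relations $K_i^2=K_i$.

Let $\boldsymbol\psi$ be the coefficient vector for which

$$\boldsymbol\psi'\boldsymbol\phi(\kappa)=\sum_{x\in\mathcal A}1\{\kappa_b=x\}P_x(\boldsymbol K(\kappa)).$$

It has the stated norm bound. By (A.1), the expansion involves $n^{o(1)}$ terms, so $F$ and $\boldsymbol\psi$ are computable in polynomial time.

Suppose that the ciphertext is not exceptional. Then $n_i=\boldsymbol z_i'\boldsymbol K(\kappa)$ satisfies $|n_i|\le wW$ for every $i\le h$. Truncating the expansion of $\boldsymbol m_2$ after $h$ terms changes $\boldsymbol m_2'\boldsymbol K(\kappa)$ by at most $d2^{-h-1}\le1/16$. If $|\xi|\le1/16$, then (F.1) with $x=\kappa_b$ is within $1/8$ of $\mu/2$ modulo one. Hence $P_{\kappa_b}(\boldsymbol K(\kappa))=\mu$, which is the first assertion. □

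## G Proof of Lemma A.2

First, we reduce to $f=0$. If $(\boldsymbol m_1,\boldsymbol m_2,\mathsf c)$ is a ciphertext of type $b$ for the bit $0$, then $(\boldsymbol m_1-\boldsymbol f/2,\boldsymbol m_2,\mathsf c)$ has exactly the distribution of a ciphertext for $f(\kappa_b)$. The same shift maps a simulated ciphertext for $(b,0)$ to one for $(b,f)$. Thus we may assume that all $f_i$ vanish.

Next, we obtain both kinds of ciphertext from one randomized map. This is a Gaussian version of the noise re-randomization of Katsumata and Yamada (2016). Write $\boldsymbol U=\boldsymbol U_b$ and $\boldsymbol J=(\boldsymbol I,\boldsymbol U)'$. The largest eigenvalue of $\boldsymbol J\boldsymbol J'$ is $1+\|\boldsymbol U\|^2\le d+2$. For $\boldsymbol z\in\mathbb T^{2^L+d}$, define

$$\Phi_b(\boldsymbol z)=\boldsymbol J\boldsymbol z+\boldsymbol\xi_1\bmod1,\qquad\boldsymbol\xi_1\sim N\big(\boldsymbol 0,\sigma^2\{(d+3)\boldsymbol I-\boldsymbol J\boldsymbol J'\}\big).$$

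This is well defined because $\boldsymbol J$ has integer elements.

Suppose that $\boldsymbol z$ is uniform, and write $\Phi_b(\boldsymbol z)=(\boldsymbol m',\mathsf c)'$. Then $\boldsymbol m$ is uniform and independent of $\boldsymbol\xi_1$, and $\mathsf c-\boldsymbol m'\boldsymbol U=(-\boldsymbol U',1)\boldsymbol\xi_1$ modulo one. Since $(-\boldsymbol U',1)\boldsymbol J=\boldsymbol 0'$, this normal variable has variance $\sigma^2(d+3)(1+\|\boldsymbol U\|^2)$. Hence $\Phi_b(\boldsymbol z)$ is a ciphertext for $0$.

Suppose instead that

$$\boldsymbol z=\frac1q\begin{pmatrix}\boldsymbol C'\boldsymbol u\\ \boldsymbol H'\boldsymbol v-\boldsymbol G_b'\boldsymbol u\end{pmatrix}+\boldsymbol\xi_0\bmod1,\qquad\boldsymbol\xi_0\sim N(\boldsymbol 0,\sigma^2\boldsymbol I).\tag{G.1}$$

Because $\boldsymbol C\boldsymbol e_{\kappa_b}=\boldsymbol G_b\boldsymbol K(\kappa)$, the terms containing $\boldsymbol u$ cancel in $\boldsymbol z'\boldsymbol U$. This gives

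$$\boldsymbol z'\boldsymbol U=\boldsymbol v'\boldsymbol H\boldsymbol K(\kappa)/q+\boldsymbol\xi_0'\boldsymbol U\bmod1.$$

Also, $\boldsymbol J\boldsymbol\xi_0+\boldsymbol\xi_1\sim N(\boldsymbol 0,\sigma^2(d+3)\boldsymbol I)$. Hence $\Phi_b(\boldsymbol z)$ is the simulated ciphertext (A.3).

It remains to replace at most $n^2$ vectors of the form (G.1) by uniform vectors. We do this in two passes.

1. One vector at a time, replace $\boldsymbol H'\boldsymbol v/q$ plus its noise by a uniform vector. Each replacement is an instance of Assumption L with matrix $\boldsymbol H$. After this pass, the lower block of each $\boldsymbol z$ is uniform and independent of its $\boldsymbol u$.
2. One vector at a time, replace $\boldsymbol C'\boldsymbol u/q$ plus its noise by a uniform vector. Each replacement is an instance of Assumption L with matrix $\boldsymbol C$.

In each replacement, the distinguisher knows $\kappa$ and the challenge matrix. It can therefore generate all the other variables and apply the maps $\Phi_b$. Its size is $n^{O(1)}$.

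Fix $\beta\in(1/(1+\gamma),1)$. Then $2^{\lambda^\beta}$ exceeds every fixed power of $n$. By Assumption L, the total change in the acceptance probability is at most $2n^22^{-\lambda^\beta}\to0$.

We have described the circuits here and in Step 4 of Appendix A as if they handled real numbers exactly. Their only discontinuous operations on real numbers are the extraction of finitely many digits and the comparisons in (F.1). Since $(d+3)\boldsymbol I-\boldsymbol J\boldsymbol J'\succeq\boldsymbol I$, every ciphertext in every intermediate distribution contains an independent $N(\boldsymbol 0,\sigma^2\boldsymbol I)$ term. In Step 4, $\boldsymbol y$ contains $\sigma_0\tilde{\boldsymbol g}_0$, which is independent of $\boldsymbol X$. Thus these operations act on variables with densities at most $n^{O(1)}$, and the rational matrix $\boldsymbol X$ is then computed exactly. Working with polynomially many additional digits changes all probabilities by $2^{-\Omega(n)}$, which does not affect the conclusions. □

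## H Proof of Lemma A.3

In both experiments, $(\boldsymbol X,\boldsymbol Y)$ is generated by the same rule from $(\kappa,\boldsymbol C,\boldsymbol E,\boldsymbol g_1,\dots,\boldsymbol g_w,\boldsymbol y)$. It suffices to compare the distributions of this collection.

In Experiment 0, define

$$\tilde{\boldsymbol t}=\boldsymbol t+\sum_{b=1}^w\boldsymbol t_{b,\kappa_b},\qquad\tilde{\boldsymbol g}_b=\boldsymbol g_b-\boldsymbol E_1\boldsymbol t_{b,\kappa_b}\quad(1\le b\le w),$$

$$\tilde{\boldsymbol g}_0=\boldsymbol g_0+\frac1{\sigma_0}\Big(\big(\boldsymbol R-\textstyle\sum_{b=1}^w\boldsymbol g_b\big)',\ \boldsymbol 0_{d_1}',\ \boldsymbol\phi(\kappa)',\ \boldsymbol 0_{n-k}'\Big)'.$$

We have $\boldsymbol E_2\sum_b\boldsymbol t_{b,\kappa_b}=(A\boldsymbol e(\kappa)',\boldsymbol 0')'$. Substitution in (A.5) shows that (A.8) holds identically. It therefore remains to show that the new variables have nearly the distribution prescribed in Experiment 1. We use the fact that the total variation distance between $N(\boldsymbol\mu,\tau^2\boldsymbol I)$ and $N(\boldsymbol 0,\tau^2\boldsymbol I)$ is at most $\|\boldsymbol\mu\|/\tau$.

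By (A.7) and the formula for the mean of an inverse Wishart matrix,

$$E[(\boldsymbol E_2\boldsymbol E_2')^{-1}]=\{p-2-(n-k_1)\}^{-1}\boldsymbol I\preceq\boldsymbol I .$$

Hence $E\|\boldsymbol t_{b,x}\|^2\le A^2$. Since $\boldsymbol E_1$ is independent of $\boldsymbol E_2$, we also have $E\|\boldsymbol E_1\boldsymbol t_{b,x}\|^2\le nA^2$.

Given $(\kappa,\boldsymbol C,\boldsymbol E)$, the vector $(\tilde{\boldsymbol g}_1,\dots,\tilde{\boldsymbol g}_w,\tilde{\boldsymbol t})$ is normal with covariance matrix $\tau^2\boldsymbol I$. The expected norm of its mean is at most $w(\sqrt n+1)A\le nA$. Replacing this mean by zero costs at most $nA/\tau=1/n$ in total variation.

Given all these variables, $\tilde{\boldsymbol g}_0$ is normal with covariance matrix $\boldsymbol I_n$. With probability tending to one, $|g_{b,\ell}|<n\tau\le2^{B-1}$ for all $b$ and $\ell$. On that event, every element of $\boldsymbol R-\sum_b\boldsymbol g_b$ is at most $w$ in absolute value. The mean of $\tilde{\boldsymbol g}_0$ then has norm at most $(w\sqrt n+\sqrt{d_2})/\sigma_0\le1/n$. Replacing it by zero costs $o(1)$, and the proof is complete. □
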